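# Multiplicative characterizations of the power means and the $p$-norms in bounded dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power means of order at least $1$ are the only weighted means that are natural, consistent, increasing, multiplicative and convex. We keep the first four axioms and impose convexity only for distributions whose nonzero probabilities are at least $1/N$. For every $N$, other means then exist. For a fixed order $p\in[1,\infty)$, fixed weights and fixed positive arguments, their greatest logarithmic deviation from the power mean is
$$\Bigl(\frac{\pi^2}{6}\Bigl(p-\frac1p\Bigr)V+o(1)\Bigr)\frac1{(\log N)^2},$$
where $V$ is an explicit variance. We also consider permutation-invariant norms that are multiplicative up to dimension $N$ and satisfy $\|(1,1)\|=2^{1/p}$. For $2\le p<\infty$, $n\ge2$ and $N\ge 8n^2$, we determine their greatest deviation from the $p$-norm on $\mathbb R^n$ up to absolute constant factors.

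## Introduction

A characterization theorem usually imposes its axioms in every dimension at once. How much of its conclusion survives if we stop at dimension $N$?

We answer this for two theorems in Chapter 9 of Leinster's book [8]. The first is due to Aubrun and Nechita [1], and is closely related to earlier work of Fernández-González, Palazuelos and Pérez-García [4]. It says that the $p$-norms are the only permutation-invariant norms satisfying $\|x\otimes y\|=\|x\|\,\|y\|$. The second, due to Leinster [7], is its counterpart for the power means.

Both rest on forming $x^{\otimes r}$ and letting $r\to\infty$. Stopping the argument of [8, Section 9.3] at dimension $N$ leaves an error of order $\log\log N/\log N$ for fixed $x$. I know of no better earlier estimate, nor of an earlier example showing that any error is necessary.

We will see that for fixed $p\in(1,\infty)$, the error has order $1/(\log N)^2$. The examples showing this are geometric averages
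$$M(w,x)=\exp\mathbb E\log M_T(w,x)$$
of power means of a random order $T$. Such an average is automatically multiplicative. The difficulty is to decide how widely $T$ can vary before convexity is lost.

Section 1 states the theorem on means, in which only the convexity axiom is restricted. In Section 2, we show that convexity on two points confines the random order by a logistic distribution. To match this bound we need convexity on any number of points, which comes from an inequality for exponential families (Section 3). The examples are constructed in Section 4. Section 5 treats norms, with *all* the axioms restricted to dimension at most $N$.

## 1 Multiplicative means

Write $\Delta_n$ for the set of probability distributions on $n$ points, $u_n$ for the uniform one, and $w_{\min}$ for the least nonzero coordinate of $w\in\Delta_n$. The power mean of order $t$ is $M_t(w,x)=(\sum w_ix_i^t)^{1/t}$, defined by limits at $t=0,\pm\infty$. The vector $x\otimes y$ has coordinates $x_iy_j$. The words 'increasing' and 'decreasing' are meant non-strictly.

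**Definition 1.1.** A **multiplicative mean** is a sequence of functions $(M\colon\Delta_n\times[0,\infty)^n\to[0,\infty))_{n\ge1}$ that is:

- **natural**: $M(w,x)$ depends only on the law of the random variable taking value $x_i$ with probability $w_i$;
- **consistent**: $M(w,(c,\dots,c))=c$;
- **increasing** in $x$;
- **multiplicative**: $M(w\otimes w',x\otimes x')=M(w,x)M(w',x')$.

Its **order** is the number $p\in[0,\infty]$ such that $M(u_2,(1,0))=2^{-1/p}$.

Such an $M$ is homogeneous in $x$. The function $\alpha\mapsto M((\alpha,1-\alpha),(1,0))$ is increasing and multiplicative, so comparing powers of $\alpha$ with powers of $1/2$ gives
$$M((\alpha,1-\alpha),(1,0))=\alpha^{1/p}\qquad(0<\alpha<1).\tag{1}$$

**Definition 1.2.** A multiplicative mean $M$ is **convex at** $w$ if
$$M\bigl(w,\tfrac12(x+y)\bigr)\le\max\{M(w,x),M(w,y)\}$$
for all $x,y$. For real $N>2$, it is **$N$-convex** if it is convex at every $w$ with $w_{\min}\ge1/N$.

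Convexity at $w$ is equivalent to convexity of the function $M(w,-)$. Indeed, it makes $\{x:M(w,x)\le1\}$ closed under dyadic convex combinations, and monotonicity and homogeneity extend this to all convex combinations, as in [8, Lemma 9.4.6].

Leinster's theorem [8, Theorem 9.4.3] states that a multiplicative mean that is convex at every $w$ is $M_p$ for some $p\in[1,\infty]$. To state our refinement, take $w\in\Delta_n$ and $x\in(0,\infty)^n$, and define $\mu^t\in\Delta_n$ by
$$\mu^t_i=\frac{w_ix_i^t}{\sum_jw_jx_j^t}.$$
Let $V_p(w,x)$ be the variance of $\log(x_i^p)$ when $i$ is drawn from $\mu^p$.

**Theorem 1.3.**

(i) *Let $N>2$ and let $M$ be an $N$-convex multiplicative mean of order $p$. Then $p\ge1$, and for all $w$ and all positive $x$,*
$$1\le\frac{M(w,x)}{M_p(w,x)}\le2^{\log(1/w_{\min})/\log(N-1)}.$$
*The base $2$ cannot be replaced by a smaller absolute constant.*

(ii) *Fix $p\in[1,\infty)$, a distribution $w$ and a positive vector $x$. Then*
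$$\lim_{N\to\infty}(\log N)^2\,\sup_M\log\frac{M(w,x)}{M_p(w,x)}=\frac{\pi^2}{6}\Bigl(p-\frac1p\Bigr)V_p(w,x),$$
*where the supremum is over the $N$-convex multiplicative means of order $p$.*

The proof also tells us exactly which distributions are needed in Leinster's convexity axiom.

**Corollary 1.4.** *Let $W$ be a nonempty set of finite probability distributions. The following are equivalent:*

(i) *every multiplicative mean that is convex at each $w\in W$ is $M_p$ for some $p\in[1,\infty]$;*

(ii) $\inf_{w\in W}w_{\min}=0$.

We prove both results in Section 4. Our starting point is the following theorem [9, Theorem 1], obtained earlier under a stronger monotonicity hypothesis in [5].

**Theorem 1.5 (Mu, Pomatto, Strack and Tamuz).** *Let $\Phi$ be a real function on the bounded random variables on a nonatomic probability space. Suppose that $\Phi(X)$ depends only on the law of $X$, that $\Phi(c)=c$ for constants $c$, and that $\Phi$ is increasing and is additive on independent variables. Then there is a Borel probability measure $\nu$ on $[-\infty,\infty]$ such that*
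$$\Phi(X)=\int\frac1t\log\mathbb Ee^{tX}\,d\nu(t).$$
*At $t=-\infty,0,\infty$, the integrand is the essential infimum, the mean and the essential supremum of $X$, respectively.*

**Lemma 1.6.** *Let $M$ be a multiplicative mean of order $p$, convex at $(\alpha,1-\alpha)$ for some $\alpha\in(0,1)$. Then $p\ge1$, and there is a random variable $\theta\ge0$ with $\mathbb E\theta=1/p$ such that*
$$\log M(w,x)=\mathbb E\log M_{1/\theta}(w,x)\tag{2}$$
*for all $w$ and all positive $x$.*

*Proof.* If $X$ takes value $\log x_i$ with probability $w_i$, put $\Phi(X)=\log M(w,x)$. This satisfies the hypotheses of Theorem 1.5 on simple random variables, and is $1$-Lipschitz in the supremum norm. Its extension $\Phi(X)=\lim_k\Phi(\lfloor kX\rfloor/k)$ therefore satisfies them on bounded ones. Hence $\log M=\mathbb E\log M_T$ on positive vectors, for some random $T\in[-\infty,\infty]$.

Convexity, homogeneity and (1) give $1\le\alpha^{1/p}+(1-\alpha)^{1/p}$, so $p\ge1$. The function $b\mapsto M((\alpha,1-\alpha),(1,b))$ is increasing and convex, so it tends to $\alpha^{1/p}$ as $b\downarrow0$. Meanwhile, $\log M_t((\alpha,1-\alpha),(1,b))$ decreases to $(\log\alpha)/t$ if $t>0$, and to $-\infty$ if $t\le0$. By monotone convergence, $T>0$ almost surely and $\mathbb E(1/T)=1/p$. Put $\theta=1/T$. $\square$

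For fixed $w$ and positive $x$, write $\phi(r)=\log M_{1/r}(w,x)$, where $r\ge0$. Differentiation gives
$$\phi'(1/t)=-\sum_{i:w_i>0}\mu_i^t\log\frac{\mu_i^t}{w_i}\in[\log w_{\min},0],\qquad\phi''(1/t)=tV_t(w,x).\tag{3}$$
Thus, $\phi$ is convex, Lipschitz, and smooth away from $0$. So for $p<\infty$, equation (2) and Taylor's theorem imply
$$\log\frac{M(w,x)}{M_p(w,x)}=\frac p2V_p(w,x)\operatorname{Var}\theta+O\bigl(\mathbb E|\theta-1/p|^3\bigr),\tag{4}$$
with implied constant depending only on $p,w,x$. We must therefore find how large $\operatorname{Var}\theta$ can be.

## 2 The logistic bound

Write $\sigma(r)=1/(1+e^{-r})$. Let $\Lambda$ and $\Lambda'$ be **logistic** random variables, that is, variables with distribution function $\sigma$, independent of each other and of everything else. Their density $\sigma'=\sigma(1-\sigma)$ has Fourier transform $\pi\omega/\sinh\pi\omega$. Moreover,
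$$\operatorname{Var}\Lambda=\pi^2/3,\qquad\mathbb E(\Lambda+r)_+=\log(1+e^r).\tag{5}$$

**Proposition 2.1.** *Let $N>2$ and put $L=\log(N-1)$. Let $M$ be a multiplicative mean of order $p$ that is convex at $(1/N,1-1/N)$, and take $\theta$ as in Lemma 1.6. Then*
$$\operatorname{Var}\theta\le\frac{\pi^2(1-p^{-2})}{3L^2},\qquad\mathbb E|\theta-1/p|^3\le\frac{\mathbb E|\Lambda-\Lambda'|^3}{L^3},\qquad\mathbb E(\theta-1/p)_+\le\frac{\log2}{L}.$$

*Proof.* Put $\psi(b)=M((1/N,1-1/N),(1,b))$ and $Y=\theta(L+\Lambda)$. By (2) and (5),
$$\log\psi(e^{-v})=\mathbb E(Y-v)_+-\frac{\log N}{p}\qquad(v\in\mathbb R).$$
Let $F$ be the distribution function of $Y$, and let $\psi'$ be the left derivative of $\psi$. At $b=e^{-v}$ we obtain
$$\psi'(b)=e^v\psi(b)(1-F(v)),\qquad\psi(b)-b\psi'(b)=\psi(b)F(v).$$
These are the slope and intercept of a tangent line to the convex function $\psi$. As $v$ increases, the slope decreases and the intercept increases. Hence $e^{-v}F(v)/(1-F(v))\in[0,\infty]$ is increasing in $v$.

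Consequently, $F(v)\ge\sigma(r)$ implies $F(v+d)\ge\sigma(r+d)$ for all $d\ge0$. The function
$$q(r)=\min\{v:F(v)\ge\sigma(r)\}$$
is therefore increasing and $1$-Lipschitz, and $q(\Lambda)$ has the same law as $Y$. In particular,
$$L^2\operatorname{Var}\theta+\frac{\pi^2}{3}\mathbb E\theta^2=\operatorname{Var}Y\le\frac{\pi^2}{3}.$$
Since $\mathbb E\theta^2\ge p^{-2}$, the first inequality follows.

For the others, note that $L(\theta-1/p)=\mathbb E(Y-\mathbb EY\mid\theta)$. By Jensen's inequality, it suffices to bound the corresponding expectations for $Y_0=q(\Lambda)-\mathbb EY$. First,
$$\mathbb E|Y_0|^3\le\mathbb E|q(\Lambda)-q(\Lambda')|^3\le\mathbb E|\Lambda-\Lambda'|^3.$$
Second, both $\Lambda-Y_0$ and $1_{Y_0>0}$ are increasing functions of $\Lambda$, so they are nonnegatively correlated. The former has mean $0$, giving $\mathbb E(Y_0)_+\le\mathbb E(\Lambda1_{Y_0>0})\le\mathbb E\Lambda_+=\log2$. $\square$

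**Remark 2.2.** Recognizing a Lipschitz image of the logistic law from its distribution function is a familiar step in isoperimetry; see Bobkov and Houdré [2].

## 3 Exponential families on an interval

Proposition 2.1 used vectors with only two coordinates. Here we prove the inequality that will reduce the general case to that one.

Take $w_1,\dots,w_n>0$ and real numbers $s_1,\dots,s_n$. Put
$$Z(z)=\sum_iw_ie^{zs_i},\qquad m_i(z)=\frac{w_ie^{zs_i}}{Z(z)},$$
and for $h,k\in\mathbb R^n$, put
$$g_h(z)=\sum_im_i(z)h_i,\qquad\Gamma_z(h,k)=\sum_im_i(z)h_ik_i-g_h(z)g_k(z).$$
For real $z$, these are the mean and covariance in an exponential family.

**Lemma 3.1.** *Suppose that $s_1,\dots,s_n$ are distinct elements of $(0,1)$. Then for each $u\in\mathbb R$,*
$$Q_u=\frac1{2\pi}\int_{-\pi}^{\pi}\Gamma_{u+iy}\,dy$$
*is a real positive semidefinite form, and for all real $t$,*
$$\Gamma_t=\int_{\mathbb R}Q_u\,\sigma'(t-u)\,du.\tag{6}$$

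*Proof.* For $|y|\le\pi$, the number $e^{-iy/2}Z(u+iy)$ has positive real part. Hence $\Gamma_z$ is analytic on the strip $|\operatorname{Im}z|\le\pi$. It decays exponentially at both ends of the strip, because all but one of the $m_i$ do. Conjugate symmetry shows that $Q_u$ is real.

By Cauchy's theorem, replacing $\Gamma_u$ by $\Gamma_{u+iy}$ multiplies its Fourier transform in $u$ by $e^{-\omega y}$. Averaging over $y$ multiplies it by $\sinh(\pi\omega)/\pi\omega$, the reciprocal of the Fourier transform of $\sigma'$. This proves (6).

For positivity, take a nonconstant $h$ and write $v(z)=\Gamma_z(h,h)$. Since $h$ is real and $\sum m_i(h_i-g_h)=0$, we have $v=\sum m_i|h_i-g_h|^2$ even at complex $z$. Therefore, whenever $0<\operatorname{Im}z\le\pi$,
$$\operatorname{Im}Z(z)>0,\qquad\operatorname{Im}\bigl(Z(z)v(z)\bigr)=\sum_iw_i|h_i-g_h(z)|^2\operatorname{Im}e^{zs_i}>0.\tag{7}$$

On the strip $0\le y\le\pi$, define
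$$P(u+iy)=\operatorname{Im}\int_0^{u+iy}v(z)\,dz=\int_0^y\operatorname{Re}v(u+iy')\,dy'.$$
This function vanishes on the real axis and tends to $0$ at infinity. If it were negative anywhere, it would attain a minimum at some $z$ with $0<\operatorname{Im}z\le\pi$. But by (7), the direction $-Z(z)$ points into the strip, and the derivative of $P$ in that direction is $-\operatorname{Im}(Z(z)v(z))<0$. This is a contradiction. Hence $Q_u(h,h)=P(u+i\pi)/\pi\ge0$. $\square$

**Definition 3.2.** Let $a>1$. A bounded random variable $\tau$ is **$a$-admissible** if
$$\operatorname{Var}\sigma(\tau-u)\le(a-1)\,\mathbb E\sigma'(\tau-u)\qquad\text{for all }u\in\mathbb R.$$

This is the case $n=2$, $s=(0,1)$ of the following inequality.

**Proposition 3.3.** *If $\tau$ is $a$-admissible and $s_1,\dots,s_n$ lie in an interval of length $1$, then for all $h\in\mathbb R^n$,*
$$\operatorname{Var}g_h(\tau)\le(a-1)\,\mathbb E\,\Gamma_\tau(h,h).$$

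*Proof.* By translation and continuity, we may assume that the $s_i$ are distinct elements of $(0,1)$. Since $g_h'(t)=\Gamma_t(h,s)$, equation (6) gives
$$g_h(t)=\text{constant}+\int Q_u(h,s)\,\sigma(t-u)\,du.$$
Taking $h=s$ and letting $t\to\pm\infty$ shows that $\int Q_u(s,s)\,du=\max s_i-\min s_i\le1$. Writing $\operatorname{sd}$ for standard deviation, we have
$$\begin{aligned}
\operatorname{sd}g_h(\tau)&\le\int|Q_u(h,s)|\operatorname{sd}\sigma(\tau-u)\,du\\
&\le\sqrt{a-1}\int\sqrt{Q_u(s,s)}\,\sqrt{Q_u(h,h)\,\mathbb E\sigma'(\tau-u)}\,du\\
&\le\sqrt{a-1}\,\sqrt{\mathbb E\,\Gamma_\tau(h,h)}.
\end{aligned}$$
The first step is Minkowski's inequality. The second uses admissibility and the positivity of $Q_u$. The third uses the Cauchy–Schwarz inequality and (6). $\square$

It remains to find admissible variables of large variance.

**Lemma 3.4.** *Let $a>1$.*

(i) *The function*
$$d_a(u)=\frac{\sin(\pi/a)}{2\pi\bigl(\cosh(u/a)+\cos(\pi/a)\bigr)}$$
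*is the density of a symmetric random variable $\xi_a$ such that $\xi_a+\Lambda$ has the law of $a\Lambda$. In particular, $\operatorname{Var}\xi_a=(a^2-1)\pi^2/3$.*

(ii) *For every $K>0$, the variable $\tau_{a,K}=\max\{-K,\min\{\xi_a,K\}\}$ is $a$-admissible.*

*Proof.* Apply Lemma 3.1 with two equal weights, $s_2-s_1=1/a$ and $h=(0,1)$. Then $\Gamma_z(h,h)=\sigma'(z/a)$, and
$$Q_u(h,h)=\frac a\pi\operatorname{Im}\sigma\Bigl(\frac{u+i\pi}{a}\Bigr)=a\,d_a(u).$$
So (6) says that the convolution $d_a*\sigma'$ is the density of $a\Lambda$, proving (i).

For a random variable $X$ in $[0,1]$, put
$$D(X)=\operatorname{Var}X-(a-1)\mathbb E\bigl(X(1-X)\bigr)=(\mathbb EX)(1-\mathbb EX)-a\,\mathbb E\bigl(X(1-X)\bigr).$$
When $X=\sigma(\xi_a-u)$, part (i) gives $\mathbb EX=\sigma(-u/a)$ and $\mathbb E(X(1-X))=\sigma'(u/a)/a$. Thus $D(X)=0$. It suffices to show that truncation preserves the inequality $D\le0$. As $D(1-X)=D(X)$, we need only truncate from above.

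Suppose that $D(X)\le0$, and write $X_b=\min\{X,b\}$. The function $b\mapsto D(X_b)$ is Lipschitz, with derivative almost everywhere equal to
$$\mathbb P(X>b)\,\bigl(1-a+2ab-2\,\mathbb EX_b\bigr).$$
The second factor is increasing in $b$, since $a>1$. So $D(X_b)$ first decreases and then increases, and is bounded on $[0,1]$ by $\max\{D(X_0),D(X_1)\}=0$. $\square$

**Remark 3.5.** The law of $\xi_a$ is classical. The variable $e^{\xi_a}$ is distributed as the ratio of two independent positive stable variables of index $1/a$, a law associated with Lamperti [6]. The positivity of the single entry $Q_u(s,s)$ can be obtained from the theory of generalized gamma convolutions (Bondesson [3]). We need positivity of the whole form. The identity leading to (7) is the one used in circuit theory to show that a network of passive components is passive.

## 4 Construction of the means

**Proposition 4.1.** *Let $N>2$, let $\tau$ be $a$-admissible, and put $T=t_0+\tau/R$, where $t_0\in\mathbb R$ and $R>0$. Suppose that $T\ge t_*$ for some constant $t_*$ satisfying*
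$$a\bigl(1+Ne^{-Rt_*}\bigr)\le t_*.\tag{8}$$
*Then $M(w,x)=\exp\mathbb E\log M_T(w,x)$ defines an $N$-convex multiplicative mean, whose order $p$ is given by $1/p=\mathbb E(1/T)$.*

*Proof.* The axioms of Definition 1.1 are inherited from the power means, and the formula for the order is immediate. For convexity, we may assume that every $w_i$ is at least $1/N$. Since $M(w,-)$ is continuous, it is enough to check second derivatives at a positive vector $x$.

Take $h\in\mathbb R^n$, and let $m(t)$ and $v(t)$ be its mean and variance under $\mu^t$. Along the line $r\mapsto(x_i(1+rh_i))_i$, the first two derivatives of $\log M_t$ at $r=0$ are
$$m(t),\qquad(t-1)v(t)-m(t)^2.$$
So the second derivative of $M$, divided by $M$, is
$$\mathbb E\bigl((T-1)v(T)\bigr)-\operatorname{Var}m(T).\tag{9}$$

Call an index $i$ *large* if $x_i\ge e^{-R}\max_jx_j$, and *small* otherwise. Let $\delta$ be the $\mu^T$-probability of the small indices. The largest coordinate of $x$ has weight at least $1/N$, so
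$$\frac{\delta}{1-\delta}\le\varepsilon,\qquad\text{where }\varepsilon=Ne^{-Rt_*}.$$
Let $g$ and $v_0$ be the mean and variance of $h$ under $\mu^T$ conditioned on the large indices. Let $k$ be its conditional mean on the small indices, with $k=g$ if there are none. Then $m(T)=g+\delta(k-g)$. By the law of total variance, $\mathbb Ev(T)\ge A_1+A_2$, where
$$A_1=\mathbb E\bigl((1-\delta)v_0\bigr),\qquad A_2=\mathbb E\bigl(\delta(1-\delta)(k-g)^2\bigr).$$

Apply Proposition 3.3 to the large indices, with weights $w_ix_i^{t_0}$ and with $s_i=(\log x_i)/R$. It gives
$$\operatorname{Var}g\le(a-1)\mathbb Ev_0\le(a-1)(1+\varepsilon)A_1.$$
Also $\mathbb E(\delta^2(k-g)^2)\le\varepsilon A_2$. Hence, by the Cauchy–Schwarz inequality and (8),
$$\begin{aligned}
\operatorname{Var}m(T)&\le\Bigl(\sqrt{(a-1)(1+\varepsilon)A_1}+\sqrt{\varepsilon A_2}\Bigr)^2\\
&\le\bigl(a(1+\varepsilon)-1\bigr)(A_1+A_2)\le(t_*-1)\,\mathbb Ev(T).
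\end{aligned}$$
So (9) is nonnegative. $\square$

*Proof of Theorem 1.3.*

**Step 1: the bounds.** The first inequality in (i) follows from (2) and the convexity of $\phi$. For the second, (3) gives
$$\phi(\theta)-\phi(1/p)\le\log(1/w_{\min})\,(1/p-\theta)_+,$$
and $\mathbb E(1/p-\theta)_+=\mathbb E(\theta-1/p)_+$ is bounded in Proposition 2.1.

That proposition and (4) also show that the limit superior in (ii) is at most the stated value. For $p=1$, this proves (ii). Assume from now on that $1<p<\infty$.

**Step 2: the constant in (ii) is sharp.** Fix $a\in(1,p)$, $K>0$ and $\eta>0$. Put
$$\tau=\tau_{a,K},\qquad R=\frac{(1+\eta)\log N}{p},\qquad t_*=p-\frac{2K}R.$$
For large $N$, the intermediate value theorem provides $t_0\in[p-K/R,p+K/R]$ such that $T=t_0+\tau/R$ satisfies $\mathbb E(1/T)=1/p$. We have $T\ge t_*$ and $Ne^{-Rt_*}=e^{2K}N^{-\eta}\to0$. So (8) holds for large $N$, and we obtain an $N$-convex multiplicative mean $M$ of order $p$.

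Now $1/T=1/p-(T-p)/p^2+O(R^{-2})$. Taking expectations gives $t_0=p+O(R^{-2})$. Thus $\theta=1/T$ satisfies, uniformly,
$$\theta-\frac1p=-\frac{\tau}{p(1+\eta)\log N}+O\bigl((\log N)^{-2}\bigr).$$
By (4),
$$(\log N)^2\log\frac{M(w,x)}{M_p(w,x)}\longrightarrow\frac{V_p(w,x)\operatorname{Var}\tau}{2p(1+\eta)^2}.$$
Let $\eta\to0$, then $K\to\infty$, then $a\to p$. By Lemma 3.4(i), the right-hand side tends to $\frac{\pi^2}{6}(p-1/p)V_p(w,x)$, as required.

**Step 3: the base in (i) is sharp.** Evaluate the same means at $w=(1/N,1-1/N)$ and $x=(1,N^{-1/p})$. Since $(N-1)N^{-T/p}\to e^{-\tau/(1+\eta)}$ uniformly,
$$\log\frac{M(w,x)}{M_p(w,x)}\longrightarrow\frac1p\,\mathbb E\log\bigl(1+e^{-\tau/(1+\eta)}\bigr)-\frac{\log2}{p}.$$
By (5) and Lemma 3.4(i), $\mathbb E\log(1+e^{-\xi_a})=\mathbb E(a\Lambda)_+=a\log2$. Taking limits as in Step 2, the ratio $M/M_p$ comes arbitrarily close to $2^{1-1/p}$, while the exponent in (i) tends to $1$. Finally, let $p\to\infty$. $\square$

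*Proof of Corollary 1.4.* If the infimum is positive, Step 2 with $N$ large gives a mean that is convex throughout $W$ but is not a power mean.

Suppose that the infimum is zero. By naturality, a mean that is convex throughout $W$ is convex at $(1/N,1-1/N)$ for arbitrarily large $N$. Step 1 used no other convexity, so $M=M_p$ on positive vectors, with $p\ge1$. A nonnegative simple random variable that is not almost surely zero has the law of a product of two independent ones, one $\{0,1\}$-valued and one positive. Equation (1) and multiplicativity therefore give $M=M_p$ everywhere. $\square$

## 5 Norms in bounded dimension

So far, multiplicativity has been assumed in every dimension. For norms, we now restrict that axiom too.

**Definition 5.1.** Let $N\ge2$ be an integer. An **$N$-multiplicative system of norms** consists of a norm on $\mathbb R^n$ for each $n\le N$, invariant under permuting coordinates and inserting zeros, such that
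$$\|x\otimes y\|=\|x\|\,\|y\|\qquad(x\in\mathbb R^n,\ y\in\mathbb R^m,\ nm\le N).$$
It has **order** $p$ if $\|(1,1)\|=2^{1/p}$. Its **deviation** from the $s$-norm on $\mathbb R^n$ is
$$\sup_{0\ne x\in\mathbb R^n}\bigl|\log(\|x\|/\|x\|_s)\bigr|.$$

In this section, $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Theorem 5.2.** *Let $n\ge2$, $N\ge8n^2$ and $p\in[1,\infty)$. Put*
$$\kappa=\min\Bigl\{p\Bigl(\frac{\log n}{\log N}\Bigr)^2,\ \frac{\log n}{\log N},\ \frac{\log n}{p}\Bigr\}.$$

(i) *Every $N$-multiplicative system of order $p$ has deviation at most $C\kappa$ from the $p$-norm on $\mathbb R^n$.*

(ii) *If $p\ge2$, some $N$-multiplicative system of order $p$ has deviation at least $c\kappa$ from the $s$-norm on $\mathbb R^n$, for every $s\in[1,\infty]$.*

In particular, the quadratic rate is not uniform in $p$. The worst case over all orders is comparable to $\log n/\log N$, and occurs at $p=\log N$.

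We begin with (i). ***Until its proof is complete***, fix a system as in (i), and write
$$\rho(x)=\log(\|x\|/\|x\|_p),\qquad\mathbf 1_m=(1,\dots,1)\in\mathbb R^m.$$
Let $B$ be the largest power of $2$ with $2B^2\le N$, and put $\beta=\log B$. Then $B>n$, $B\ge4$ and $\frac14\log N\le\beta\le\frac12\log N$.

In dimensions up to $B^2$, changing signs in $x$ only permutes $x\otimes(1,-1)$. So the norm is invariant under changes of sign, and hence increasing on nonnegative vectors, as in [1, Lemma 2.1]. Moreover, $\|\mathbf 1_m\|=m^{1/p}$ whenever $m\le B^2$ is a power of $2$.

**Lemma 5.3.** *We have $|\rho|\le\log2$ on $\mathbb R^B\setminus\{0\}$ and $|\rho|\le\log4$ on $\mathbb R^{B^2}\setminus\{0\}$. If $y,y'\in\mathbb R^{B^2}$ are nonzero and $\|y-y'\|_p\le\eta\|y\|_p$, then $|\rho(y)-\rho(y')|\le90\eta$.*

*Proof.* Let $A(m)$ be the supremum of $|\rho|$ on $\mathbb R^m\setminus\{0\}$, which is finite. Multiplicativity gives $2A(B)\le A(B^2)$.

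Take $y\in\mathbb R^{B^2}$ nonnegative and decreasing. Put $z=(y_1,\dots,y_B)$ and $z'=(y_B,y_{2B},\dots,y_{B^2})$. Then
$$(y_{B+1},\dots,y_{B^2},0,\dots,0)\le z'\otimes\mathbf 1_B\le y.$$
Hence $\|y\|$ lies between $\max\{\|z\|,B^{1/p}\|z'\|\}$ and twice that number. The same holds for the $p$-norm, so $A(B^2)\le A(B)+\log2$. The first two assertions follow.

For the last, we now have $\|y-y'\|\le16\eta\|y\|$. If $\eta\le1/32$, this gives $|\rho(y)-\rho(y')|\le34\eta$. Otherwise, use $2\log4\le90\eta$. $\square$

Applying the lemma to a tensor power will give the bound $C\log n/\log N$. To do better, we must continue taking powers after the available dimensions have run out. This is possible because most of the mass of a high tensor power lies in a narrow range of scales, so that it can be compressed.

For $v>0$, call a nonnegative vector $z$ **$v$-concentrated** if there is a real $\gamma$ such that
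$$\sum_i(z_i^p)^{1+s}\le\exp(-\gamma s+vs^2/2)\qquad(|s|\le\tfrac12).\tag{10}$$
This implies $\|z\|_p\le1$. The parameters $v$ add under tensor product.

Every nonnegative $x\in\mathbb R^n$ with $\|x\|_p=1$ is $36(\log n)^2$-concentrated. Indeed, let $\nu$ be the distribution proportional to $(x_i^p)^{1+s}$. The second derivative in $s$ of $\log\sum(x_i^p)^{1+s}$ is
$$\frac{\operatorname{Var}_\nu(\log\nu_i)}{(1+s)^2}\le4\sum_{i:\nu_i>0}\nu_i\log^2(e+1/\nu_i)\le4\log^2(e+n)\le36(\log n)^2,$$
where we used the concavity of $t\mapsto\log^2(e+t)$ on $[0,\infty)$.

**Lemma 5.4.** *Let $y\in[0,\infty)^{B^2}$ be decreasing and $v$-concentrated, where $v\ge\beta$. Then there are a $v$-concentrated $z\in[0,\infty)^B$ and a power of two $m\le B$ such that, after padding with zeros,*
$$m^{-1/p}z\otimes\mathbf 1_m\le y,\qquad\|y\|_p^p-\|z\|_p^p\le2e^{-\beta^2/(64v)}.$$

*Proof.* Take $\gamma$ as in (10) for $y$. Let $m$ be the largest power of two in $[1,B]$ with $\log m\le\gamma-\beta/4$, or $m=1$ if there is none. Put $z_j=m^{1/p}y_{mj}$. The first inequality is clear, and $z$ satisfies (10) with $\gamma-\log m$ in place of $\gamma$.

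Write $f_i=y_i^p$. The loss $\|y\|_p^p-\|z\|_p^p$ is at most $S_1+S_2$, where
$$S_1=\sum_{i\le m}f_i,\qquad S_2=\sum_{i>mB}f_i.$$
The term $S_1$ can be omitted if $m=1$, and $S_2=0$ if $m=B$. Put $s=\beta/(4v)$.

If $m>1$, then $\log m-\gamma\le-\beta/4$. Since $S_1\le1$, Hölder's inequality and (10) give
$$S_1^2\le S_1^{1+s}\le m^s\sum_if_i^{1+s}\le e^{-\beta^2/(32v)}.$$
If $m<B$, then $\gamma-\log(mB)<\beta/4+\log2-\beta\le-\beta/4$. Since $f_i\le1/i$,
$$S_2\le(mB)^{-s}\sum_if_i^{1-s}\le e^{-\beta^2/(32v)}.\qquad\square$$

*Proof of Theorem 5.2(i).* We may take $x\in\mathbb R^n$ nonnegative with $\|x\|_p=1$. Both $\|x\|$ and $\|x\|_p$ lie between $\|x\|_\infty$ and $(2n)^{1/p}\|x\|_\infty$, so $|\rho(x)|\le2(\log n)/p$.

Put $r=\lfloor\beta/\log n\rfloor\ge\beta/(2\log n)$, and regard $z_0=x^{\otimes r}$ as an element of $\mathbb R^B$. By Lemma 5.3,
$$|\rho(x)|=\frac{|\rho(z_0)|}{r}\le C\frac{\log n}{\log N}.\tag{11}$$

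It remains to prove the quadratic bound. The vector $z_0$ is $v_0$-concentrated for $v_0=36\beta\log n$. Write
$$E_j=\frac{\beta^2}{64\cdot2^jv_0}=\frac{2^{-j}\beta}{2304\log n}.$$
If $E_0<4$, then $\log n/\log N\ge c$, and (11) suffices. Otherwise, choose $J\ge0$ with $4\le E_J<8$.

For $1\le j\le J$, obtain $z_j$ by applying Lemma 5.4, with $v=2^jv_0$, to the decreasing rearrangement of $z_{j-1}\otimes z_{j-1}$. The deficits $\delta_j=1-\|z_j\|_p^p$ satisfy $\delta_0=0$ and $\delta_j\le2\delta_{j-1}+2e^{-E_j}$. Hence
$$\delta_j\le\sum_{l\ge0}2^{l+1}e^{-4\cdot2^l}<\tfrac14.$$

At step $j$, let $y$ be the vector being compressed, and put $y'=m^{-1/p}z_j\otimes\mathbf 1_m$. Then $0\le y'\le y$ and $\|y\|_p^p>1/2$, so
$$\|y-y'\|_p^p\le\|y\|_p^p-\|y'\|_p^p\le4e^{-E_j}\|y\|_p^p.$$
Since $\rho(y)=2\rho(z_{j-1})$ and $\rho(y')=\rho(z_j)$, Lemma 5.3 gives
$$|\rho(z_j)-2\rho(z_{j-1})|\le360\,e^{-E_j/p}.$$
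Multiply by $2^{-j}=E_j/E_0$ and sum. We have $E_je^{-E_j/p}\le2\int_{E_j/2}^{E_j}e^{-t/p}\,dt$, and these intervals have disjoint interiors. Therefore
$$|\rho(z_0)|\le\frac1{E_0}\Bigl(E_J\log2+360\sum_{j=1}^JE_je^{-E_j/p}\Bigr)\le\frac{8\log2+720p}{E_0}.$$
Dividing by $r$ gives $|\rho(x)|\le Cp(\log n/\log N)^2$. $\square$

*Proof of Theorem 5.2(ii).* Write $L=\log N$ and $\ell=\log n$. In Proposition 4.1, take
$$a=\frac{3p}4,\qquad K=\frac{\min\{p,L\}}4,\qquad\tau=\tau_{a,K},\qquad R=\frac{4L}p,\qquad t_*=\frac{7p}8.$$
Then $K/R\le p/16$. Choose $t_0$ within $K/R$ of $p$ so that $\mathbb E(1/T)=1/p$. We have $|T-p|\le p/8$, and (8) holds because $Ne^{-Rt_*}=N^{-5/2}\le1/6$. Consequently,
$$\|x\|=\exp\mathbb E\log\|x\|_T=m^{1/p}M\bigl(u_m,(|x_1|,\dots,|x_m|)\bigr)\qquad(x\in\mathbb R^m,\ m\le N)\tag{12}$$
defines an $N$-multiplicative system of norms of order $p$.

Since $a\ge3/2$, the density of $\xi_a/a$ at $y$ is at least $1/(2\pi(\cosh y+1))$. As $K\le a/3$, each of the events $\tau=\pm K$ has probability at least $c$. The two corresponding values of $\theta=1/T$ differ by at least $\frac8{81}\min\{1/L,1/p\}$. So with probability at least $c$,
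$$|\theta-1/p|\ge d,\qquad\text{where }d=\tfrac1{21}\min\{1/L,1/p\}.$$

Take $x=(1,n^{-1/p},\dots,n^{-1/p})\in\mathbb R^n$, and put $\chi(r)=\log\|x\|_{1/r}$. This is a convex function, with
$$\chi''(r)=\frac{\ell^2}{p^2r^3}\,\sigma'\Bigl(\log(n-1)-\frac{\ell}{pr}\Bigr).$$
When $|r-1/p|\le1/(4p\ell)$, we have $1/2\le pr\le3/2$, and the argument of $\sigma'$ lies in $[-2,2]$. Hence $\chi''(r)\ge cp\ell^2$ there. Subtracting the tangent line to $\chi$ at $1/p$ gives
$$\log\frac{\|x\|}{\|x\|_p}=\mathbb E\chi(\theta)-\chi(1/p)\ge c\,p\ell^2d\,\min\Bigl\{d,\frac1{4p\ell}\Bigr\}\ge c\kappa.$$

Finally, let $s\in[1,\infty]$ and put $\varepsilon=|1/s-1/p|\log n$. The deviation from the $s$-norm at $\mathbf 1_n$ is $\varepsilon$. Since $|\log(\|x\|_s/\|x\|_p)|\le\varepsilon$, the deviation at $x$ is at least $c\kappa-\varepsilon$. One of these is at least $c\kappa/2$. $\square$

**Remarks 5.5.**

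(i) For fixed $n\ge2$ and fixed $p\in(1,2)$, the rate $1/(\log N)^2$ is still optimal: apply (12) to the means constructed in Step 2 of the proof of Theorem 1.3. Some restriction on $p$ is needed in Theorem 5.2(ii), however. For a system of order $1$, averaging over permutations gives $\|x\|=\|x\|_1$ on $\mathbb R^B$.

(ii) The exact constant in Theorem 1.3(ii) is proved for means that are multiplicative in every dimension, since the upper bound uses Theorem 1.5. Under the weaker hypotheses of Definition 5.1, we have determined the deviation only up to constant factors.
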